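# Realizing Voter Bundles by Swap Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial voter control, a voter who joins an election brings along a bundle of other voters. Under a full-$d$ bundling function, these are the voters within swap distance $d$ of her. We ask how many alternatives it takes to give $n$ voters arbitrary symmetric bundles in this way. For one radius $d$, we show that $O(n)$ alternatives always suffice and that $\Omega(n/\log n)$ can be necessary. Prescribing the bundles for all radii amounts to ordering the pairs of voters by distance. For linear orders, this takes $\Theta(n^{3/2})$ alternatives in the worst case and $\Theta(n^{5/4})$ for almost all orders. For single-peaked elections, the worst case is $\Theta(n^2)$. In both domains, we determine the worst case for every number of radii up to polylogarithmic factors.

## 1 Introduction

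We study which bundles of voters can arise from similarity of preferences. Bundles were introduced by Bulteau, Chen, Faliszewski, Niedermeier, and Talmon [5] in their model of combinatorial voter control, where persuading one person to vote also mobilizes a group around her. Their main structured case is the *full-$d$ bundling function*, in which this group consists of everybody whose preference order is within $d$ swaps of hers. The radius $d$ describes how far a campaign's message carries. A personal visit may reach only voters with almost identical views, while a rally reaches many more.

Full-$d$ bundles are symmetric, and they grow with $d$. A campaign manager might hope that they have further structure. With enough alternatives they have none, since every pair of voters can be given its own alternatives to agree or disagree on. This construction, however, spends quadratically many alternatives already on a single radius. The goal of our work is to find out how many are really needed. Our main messages are the following.

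- For one radius, linearly many alternatives already produce every symmetric bundling function.
- For $s$ radii, the worst-case number is $n+\sqrt{ns}$ up to polylogarithmic factors. Thus $n$ radii cost hardly more than one. For all radii together it is $\Theta(n^{3/2})$, although counting gives only a linear lower bound.
- In single-peaked elections the number is $n\sqrt s$ up to polylogarithmic factors, and $\Theta(n^2)$ for all radii together.

*Related Work.* Kellerhals et al. [12] studied control under arbitrary symmetric bundling functions. Our question measures the difference between their setting and that of full-$d$ functions. It also mirrors a classical question, with voters and alternatives exchanged. McGarvey [15] showed that every tournament on $m$ alternatives is a majority relation. Stearns [16] and Erdős and Moser [10] showed that this takes $\Theta(m/\log m)$ voters, and Debord [8] treated prescribed majority margins.

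Similar questions have been studied in other spaces. Maehara [14] considered graphs defined by a Euclidean distance threshold, and Eaton and Rödl [9] considered thresholds on set intersections. Realizing every order of the pairwise distances of $n$ Euclidean points takes dimension $\Theta(n)$; see Bilu and Linial [3] and, for the exact value, Almendra-Hernández and Martínez-Sandoval [1]. David, Karthik C. S., and Laekhanukit [7, Corollary 7] showed that a complete bipartite threshold graph in $\ell_1$ allows only a relative gap of $O(1/n)$ between edges and non-edges. Our worst-case lower bounds start from their argument. We are not aware of earlier bounds for preference orders.

## 2 Preliminaries

Logarithms are binary, and $\|\cdot\|$ is the spectral norm. The bracket $[\,\cdot\,]$ around a statement is $1$ if the statement holds and $0$ otherwise. All implied constants are absolute, and $n$ is assumed to be sufficiently large.

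**Elections.** An election consists of $m$ alternatives and a set $W$ of $n$ voters, each with a linear order over the alternatives. The *swap distance* $\mathrm{sw}(i,j)$ is the number of pairs of alternatives that voters $i$ and $j$ rank differently. To *concatenate* elections with the same voters and disjoint alternatives, every voter ranks the alternatives of the first election above those of the second. Swap distances add under concatenation.

**Domain Restrictions.** An election is *single-peaked* if the alternatives can be numbered $1,\dots,m$ so that, for every $t$, the top $t$ alternatives of each voter form an interval. It is *single-crossing* if the voters can be lined up so that each pair of alternatives changes its relative order at most once along the line.

**Bundling Functions.** A *bundling function* $\kappa$ assigns to each $i\in W$ a set $\kappa(i)\subseteq W$ containing $i$. It is *symmetric* if $j\in\kappa(i)$ implies $i\in\kappa(j)$. We identify a symmetric function with its *bundling graph*, in which distinct $i,j$ are adjacent if $j\in\kappa(i)$. The *full-$d$* bundling function of an election is $\kappa(i)=\{j:\mathrm{sw}(i,j)\le d\}$, for an integer $d\ge0$.

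**Central Problem.** We consider the following quantities for $1\le s\le\binom n2$.

**Definition 1.** A *chain of length $s$* is a sequence $G_1\subseteq\dots\subseteq G_s$ of graphs on $W$. An election *realizes* it if each $G_t$ is its full-$d_t$ bundling graph for some $d_t$. Let $f(n,s)$ be the least $m$ such that every such chain is realized with at most $m$ alternatives. Define $f_{\rm sp}(n,s)$ in the same way for single-peaked elections.

An election realizes a *linear order* on the pairs of voters if swap distances strictly increase along it. Equivalently, it realizes the chain of the order's $\binom n2$ nonempty initial segments.

**Cut Systems.** A *cut* is a vector $z\in\{\pm1\}^n$. A *cut system* is a list of cuts $z_k$ with positive integer weights $w_k$. Let $T=\sum_k w_k$ be its total weight and $\Gamma=\sum_k w_kz_kz_k^{\top}$ its *Gram matrix*. The *distance* of $i$ and $j$ is the total weight of the cuts separating them, which equals $(T-\Gamma_{ij})/2$. We write $\Gamma^\circ=\Gamma-TI$. Since $\Gamma$ is positive semidefinite and $T\le\|\Gamma\|$, we have $\|\Gamma^\circ\|\le\|\Gamma\|$. A *target matrix* is a symmetric integer matrix with zero diagonal.

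**Random Matrices.** We use two standard facts [17, Theorems 4.4.5 and 4.7.1].

- **(F1)** If a $g\times g$ matrix has independent mean-zero entries in $[-2,2]$, then for every $x\ge0$ its norm is $O(\sqrt g+x)$ with probability at least $1-2e^{-x^2}$. In particular, its expected squared norm is $O(g)$.
- **(F2)** Let $z\in\mathbb R^g$ be random, with $\mathbb E e^{\theta\langle u,z\rangle}\le e^{3\theta^2}$ for all real $\theta$ and unit vectors $u$. Suppose that the eigenvalues of $\mathbb E zz^\top$ lie in $[\frac12,2]$. Then $N\ge g$ independent copies satisfy $\mathbb E\|\frac1N\sum_k z_kz_k^\top-\mathbb E zz^\top\|=O(\sqrt{g/N})$.

**Our Contributions.** Table 1 summarizes our results. The bounds for $s$ radii match up to a constant factor when $s\ge n\log^4n$ in unrestricted elections, and when $s\ge\log^4 n$ in single-peaked ones. For smaller $s$, polylogarithmic gaps remain. Our main tool is Theorem 2, which prescribes all distances exactly, up to a common additive constant.

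| | Unrestricted | Single-peaked |
|---|---|---|
| One radius | $\Omega(n/\log n)$ and $O(n)$ [Thms. 1, 5] | $\Omega(n)$ and $O(n\log^2n)$ [Thms. 6, 7] |
| $s$ radii, lower bound | $\Omega(\sqrt{ns}+n/\log n)$ [Thm. 1] | $\Omega(n\sqrt s)$ [Thm. 7] |
| $s$ radii, upper bound | $O(\sqrt{ns}+n\log^2n)$ [Thm. 3] | $O(n\sqrt s+n\log^2n)$ [Thm. 6] |
| Linear orders | $\Theta(n^{3/2})$ [Cor. 1] | $\Theta(n^2)$ [Cor. 3] |
| Almost all linear orders | $\Theta(n^{5/4})$ [Thm. 4] | not determined |

*Table 1: Number of alternatives needed for $n$ voters. All rows but the last concern the worst case.*

## 3 Bounds for Unrestricted Elections

### 3.1 Lower Bounds

We start with an identity. Let $P$ and $Q$ be disjoint sets of $k$ voters each. For a pair $\{a,b\}$ of alternatives, let $\alpha_{ab}$ and $\beta_{ab}$ count the voters in $P$ and $Q$, respectively, who prefer $a$ to $b$. Since $\alpha(k-\beta)+\beta(k-\alpha)-\alpha(k-\alpha)-\beta(k-\beta)=(\alpha-\beta)^2$, we have

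$$\sum_{i\in P,\,j\in Q}\mathrm{sw}(i,j)-\sum_{\{i,j\}\subseteq P}\mathrm{sw}(i,j)-\sum_{\{i,j\}\subseteq Q}\mathrm{sw}(i,j)=\sum_{\{a,b\}}(\alpha_{ab}-\beta_{ab})^2.\tag{1}$$

Fix disjoint sets $X,Y$ of $h=\lfloor n/2\rfloor$ voters each, and enumerate the $h^2$ pairs between them. Let $r=\min\{s,h^2\}$, so that $r\ge s/3$. In the *rigid chain*, $G_t$ consists of the first $\lceil th^2/r\rceil$ of these pairs for $t\le r$, and $G_t=G_r$ for $t>r$. This chain forces distances to be large and nearly equal.

**Lemma 1.** *If an election realizes the rigid chain of length $s$, then there is a $d\ge hs/6$ such that all distances within $X$ exceed $d$ and $\sum_{\{i,j\}\subseteq X}(\mathrm{sw}(i,j)-d)\le hd$.*

*Proof.* The graphs $G_1,\dots,G_r$ are distinct, so $d_1<\dots<d_r$. Put $d=d_r$.

Let $U$ be the sum of $\mathrm{sw}(i,j)-d$ over the $h(h-1)$ pairs within $X$ or within $Y$. Each of its terms is at least $1$. Let $U'$ be the sum of $d-\mathrm{sw}(i,j)$ over the pairs between $X$ and $Y$. A pair that first appears in $G_t$ contributes at least $r-t$. Hence $U'\ge\sum_{t<r}|E(G_t)|\ge h^2(r-1)/2$.

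By (1), we have $h^2d-U'\ge h(h-1)d+U$, that is, $U+U'\le hd$. This gives $U\le hd$ and $d\ge h-1+h(r-1)/2\ge hr/2$. ∎

**Theorem 1.** $f(n,s)=\Omega(\sqrt{ns}+n/\log n)$.

*Proof.* No distance exceeds $\binom m2$, so Lemma 1 gives $\binom m2\ge hs/6$. Moreover, elections with at most $m$ alternatives yield at most $(m!)^n(\binom m2+1)$ bundling graphs. There are $2^{\binom n2}$ graphs on $W$, so $m\log m=\Omega(n)$. ∎

### 3.2 Prescribing Distances with Few Cuts

For the upper bounds, we first work with cut systems. We approximate a target matrix and then remove the error exactly. The approximation uses signs of Gaussian vectors together with Krivine's sine substitution [13].

**Lemma 2.** *There is a positive integer $c$ with the following property. Let $t\ge0$ be an integer and let $E$ be a $g\times g$ target matrix with $\|E\|\le2^tcg$. Then some cut system with exactly $cg$ cuts of each weight $2^3,\dots,2^{t+2}$ satisfies $\|E-\Gamma^\circ\|\le cg$.*

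*Proof.* For $t=0$ we take no cuts. For $t\ge1$ it suffices, by induction, to reduce the norm to $2^{t-1}cg$ with $cg$ cuts of weight $w=2^{t+2}$.

Put $F=E/(cgw)$, so that $\|F\|\le1/4$. Let $\Sigma=I+\sin(\pi F/2)$, with the sine taken entrywise. The spectral norm is submultiplicative under entrywise products, so $\|\Sigma-I\|\le\sinh(\pi/8)<1/2$. Let $y$ be a centered Gaussian vector with covariance $\Sigma$, and let $z$ be its vector of signs. The identity $\mathbb E z_iz_j=\frac2\pi\arcsin\Sigma_{ij}$ gives $\mathbb E zz^\top=I+F$.

To apply (F2), write $y=y'+y''$, where $y'$ and $y''$ are independent centered Gaussian vectors with covariances $\Sigma-I/2$ and $I/2$. Given $y'$, the signs $z_i$ are independent with means $\varphi(y'_i)$, where $\varphi$ is odd and $2$-Lipschitz. For a unit vector $u$, Hoeffding's lemma gives

$$\mathbb E\big(e^{\theta\langle u,z-\varphi(y')\rangle}\mid y'\big)\le e^{\theta^2/2}.$$

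Since $\|\Sigma-I/2\|\le1$, the variable $\langle u,\varphi(y')\rangle$ is a mean-zero $2$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, its moment generating function is at most $e^{2\theta^2}$.

Thus (F2) applies. For a sufficiently large constant $c$, some $cg$ samples satisfy $\|\frac1{cg}\sum_kz_kz_k^\top-I-F\|\le1/8$. Multiplying by $cgw$ completes the step. ∎

The next lemma makes the error divisible by a further factor of two. To keep the norm small, it uses the random self-reduction of matrix multiplication [4].

**Lemma 3.** *Let $g$ be even and let $E$ be a $g\times g$ target matrix with entries divisible by $4$. Then some cut system of total weight $12g+8$ satisfies $\Gamma^\circ\equiv E\pmod 8$ and $\|\Gamma\|=O(g)$.*

*Proof.* Let $U$ be the strictly upper triangular part of $E/4$, viewed over $\mathbb F_2$. Choose $R,R'\in\mathbb F_2^{g\times g}$ independently and uniformly. Consider the four pairs $(P,P')$ with $P\in\{R,R+U\}$ and $P'\in\{R',R'+I\}$, counted with multiplicity. The four products $PP'^\top$ sum to $U$.

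For each pair, take the columns of $(-1)^P$, $(-1)^{P'}$, and $(-1)^{P+P'}$ as cuts of weight $1$. Each of these twelve matrices is a uniformly random sign matrix. By (F1), we can fix $R,R'$ so that the Gram matrix has norm $O(g)$.

The cuts form $4g$ triples $(-1)^a,(-1)^b,(-1)^{a+b}$. A triple contributes $4[a_i=a_j][b_i=b_j]-1$ to the entry $(i,j)$. Modulo $2$,

$$[a_i=a_j][b_i=b_j]\equiv1+(a_i+b_i+a_ib_i)+(a_j+b_j+a_jb_j)+a_ib_j+a_jb_i.$$

Let $q_i$ be the sum of $a_i+b_i+a_ib_i$ over all triples. As $g$ is even, the entry $(i,j)$ with $i\ne j$ is congruent to $4(q_i+q_j)+E_{ij}$ modulo $8$.

Finally, add the cut $(-1)^q$ with weight $2$ and the all-ones cut with weight $6$. Together they contribute $4(q_i+q_j)$ modulo $8$, and they increase the norm by at most $8g$. ∎

We now remove the error between two halves of the voters, while creating only a moderate error inside each half.

**Lemma 4.** *Let $h=2^\ell$ and let $R$ be an $h\times h$ integer matrix with entries divisible by $8$ and $\|R\|\le2ch$. Then there is a cut system on $2h$ voters such that the upper right block of $\Gamma$ is $R$, all entries of $\Gamma$ are divisible by $8$, and $\|\Gamma\|=O(h\log2h)$. Its total weight depends only on $h$ and is $O(h\log 2h)$.*

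*Proof.* Let $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and let $\Delta$ be a diagonal sign matrix. For $0\le b\le\ell$, define the $h\times h$ matrix $M_b=\Delta(I\otimes H^{\otimes b})$. It has entries in $\{0,\pm1\}$ and norm $2^{b/2}$. For $b\ge1$ we have $M_b=M_{b-1}B_b$, where $B_b=I\otimes H\otimes I_{2^{b-1}}$. The matrix $B_b$ is symmetric, has norm $\sqrt2$, and has two nonzero entries per column.

Put $C_\ell=RM_\ell/(4h)$. Then $C_\ell M_\ell^\top=R/4$ and $\|C_\ell\|=O(\sqrt h)$. Each row of $R$ has length at most $2ch$. So, for a uniformly random $\Delta$, Hoeffding's inequality shows that a given entry of $C_\ell$ exceeds $x$ in absolute value with probability at most $2e^{-2x^2/c^2}$. We can therefore fix $\Delta$ so that all entries are bounded by $K_\ell=4c(\ell+1)$. Put $K_b=4$ for $b<\ell$.

For $b=\ell,\dots,0$, given $C_b$ with entries in $[-K_b,K_b]$, we treat each entry independently as follows.

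1. Round it at random to a neighboring even integer, preserving its expectation. Even integers stay unchanged. Call the rounded matrix $S_b$.
2. Choose uniformly a sequence of $K_b$ signs whose sum is the rounded entry. This gives sign matrices $P_{b,1},\dots,P_{b,K_b}$ with sum $S_b$.

If $b\ge1$, we continue with $C_{b-1}=(C_b-S_b)B_b$, whose entries lie in $[-4,4]$. This maintains the equation

$$R/4=C_bM_b^\top+\sum_{b'>b}S_{b'}M_{b'}^\top.$$

As $M_0=\Delta$, the equation shows that the entries of $C_0$ are even integers. Hence $S_0=C_0$ and $R=4\sum_bS_bM_b^\top$.

Given $C_b$, fact (F1) applies both to $C_b-S_b$ and to $P_{b,k}-C_b/K_b$. Thus $\mathbb E\|C_b\|^2=O(h)$ and $\mathbb E\|P_{b,k}\|^2=O(h)$, uniformly in $b$ and $k$. Also by (F1), there is a matrix $Z_b$ of norm $O(\sqrt h)$ that is $\pm1$ where $M_b$ is zero and is zero elsewhere.

For every $b$ and $k$, take the columns of

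$$\begin{pmatrix}P_{b,k}\\M_b+Z_b\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}P_{b,k}\\M_b-Z_b\end{pmatrix}$$

as cuts of weight $2$. The upper right block of $\Gamma$ is $4\sum_bS_bM_b^\top=R$. Each entry of the upper left block is $4$ times a sum of an even number of signs. The lower right block is a sum of integer matrices multiplied by $2K_b$. So all entries are divisible by $8$.

The total weight is $4h\sum_bK_b=O(h\log 2h)$. Finally, $\mathbb E\|\Gamma\|=O(h\sum_bK_b)$, so some outcome has the required norm. ∎

Next we recurse on the two halves. Sylvester's doubling construction lets them share cuts without disturbing each other. It doubles their Gram matrices, which is why we need Lemma 3 at every level.

**Lemma 5.** *There is a constant $c'\ge c$ such that, for every power of two $g$, there is a number $N(g)=O(g\log^2 2g)$ with the following property. Every $g\times g$ target matrix $E$ with entries divisible by $4$ and $\|E\|\le c'g\log2g$ equals $\Gamma^\circ$ for a system of exactly $N(g)$ cuts of weight $1$.*

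*Proof.* Choose $c'\geq c$ so that the Gram matrices in Lemma 4 satisfy $2ch+\|\Gamma\|\le2c'h\log2h$. Put $N(1)=0$, and let $g=2h$. We subtract from $E$ the matrices $\Gamma^\circ$ of three cut systems.

1. By Lemma 3, we make the remainder divisible by $8$. Its norm is $O(g\log2g)$.
2. By Lemma 2, with $t$ depending only on $g$ and $2^t=O(\log 2g)$, we reduce its norm to at most $cg$. It stays divisible by $8$.
3. By Lemma 4, we remove its two off-diagonal blocks. It again stays divisible by $8$.

The total weight used depends only on $g$ and is $O(g\log2g)$. We replace each weighted cut by copies of weight $1$.

The remainder is now $\mathrm{diag}(2E_1,2E_2)$, where $E_1$ and $E_2$ satisfy the hypothesis for $h$ voters by our choice of $c'$. By induction, they are realized by the columns of $h\times N(h)$ sign matrices $Z_1$ and $Z_2$. The columns of

$$\begin{pmatrix}Z_1&Z_1\\Z_2&-Z_2\end{pmatrix}$$

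have Gram matrix $\mathrm{diag}(2Z_1Z_1^\top,2Z_2Z_2^\top)$, so they realize the remainder. Hence $N(g)=2N(g/2)+O(g\log2g)$, which gives the claimed bound. ∎

**Theorem 2.** *For every $n\times n$ target matrix $A$, there are an integer $D\ge0$ and a cut system in which all distinct $i,j$ have distance $D+2A_{ij}$. The system has $O(n\log^2n)$ cuts of weight $1$ and $O(n)$ cuts of each weight $2^3,\dots,2^{t+2}$, where $2^t=O(1+\|A\|/n)$.*

*Proof.* Pad $A$ with zeros so that its order $g<2n$ is a power of two. Apply Lemma 2 to $-4A$ with the least admissible $t$, and apply Lemma 5 to the remainder. Together, the two systems satisfy $\Gamma^\circ=-4A$, so their distances are $T/2+2A_{ij}$. ∎

### 3.3 Many Radii

To turn cuts into preference orders, we use caterpillar group-separable elections (see, e.g., [11]). In these elections one alternative can carry a cut of large weight.

**Lemma 6.** *The distances of a system of $N$ cuts with total weight $T$ are the swap distances of an election with $O(N+\sqrt T)$ alternatives.*

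*Proof.* A *caterpillar* has alternatives $a_0,\dots,a_{M-1}$. Each voter starts with $a_0$ and, for $r=1,\dots,M-1$, places $a_r$ at the top or at the bottom of her current order. Her choice at *slot* $r$ determines exactly the $r$ comparisons of $a_r$ with earlier alternatives. Thus a set of slots with sum $w$ can simulate a cut of weight $w$. At unused slots, all voters choose the top.

Split the cuts into at most $N+\sqrt T$ cuts of weight at most $\lceil\sqrt T\rceil$. Pack those with weight in $[2^b,2^{b+1})$ greedily into caterpillars with $2^{b+1}$ alternatives. A cut of weight $w$ may use any set $\{r,w-r\}\setminus\{0\}$ with $0\le r<w/2$. These sets are pairwise disjoint, and there are at least $2^{b-1}$ of them. So one is free whenever the caterpillar holds fewer than $2^{b-2}$ cuts.

Hence every caterpillar, except the last of each size, has at most eight alternatives per cut. The exceptions have $O(\sqrt T)$ alternatives together. We concatenate all the caterpillars. ∎

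We obtain a counterpart of Debord's theorem for distances between voters.

**Theorem 3.** *For every $n\times n$ target matrix $A$, there are an integer $D\ge0$ and an election with $O(\sqrt{\|A\|}+n\log^2n)$ alternatives such that $\mathrm{sw}(i,j)=D+2A_{ij}$ for all $i\ne j$. Consequently, $f(n,s)=O(\sqrt{ns}+n\log^2n)$.*

*Proof.* The system from Theorem 2 has total weight $O(\|A\|+n\log^2n)$ and $O(n\log^2n+nt)$ cuts. If $\|A\|\le n^4$, then $t=O(\log n)$. Otherwise, $nt=O(\|A\|^{1/4}\log\|A\|)=O(\sqrt{\|A\|})$. Lemma 6 gives the first claim.

Given a chain, let $A_{ij}$ be the number of its graphs that miss the edge $\{i,j\}$. Then $\|A\|\le ns$, and $\{i,j\}$ is an edge of $G_t$ exactly when $A_{ij}\le t-1$. So we can take $d_t=D+2(t-1)$. ∎

For $s=\binom n2$, the rigid chain consists of initial segments of a linear order. Thus Lemma 1 and Theorem 3 give the following.

**Corollary 1.** *Every linear order on the pairs of $n$ voters is realized with $O(n^{3/2})$ alternatives, and some orders require $\Omega(n^{3/2})$.*

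Typical orders are cheaper, and Theorem 3 is tight for them as well.

**Theorem 4.** *With probability $1-o(1)$, the least number of alternatives realizing a uniformly random linear order on the pairs of $n$ voters is $\Theta(n^{5/4})$.*

*Proof.* Let $M=\binom n2$. Generate the order by sorting independent uniform numbers $x_{ij}\in[0,1]$, and let $r_{ij}$ be the rank of $x_{ij}$. All probabilistic statements below hold with probability $1-o(1)$.

For the upper bound, Hoeffding's inequality gives $|r_{ij}-Mx_{ij}|\le n^{3/2}$ for all pairs. Applying (F1) to each triangular half shows that the matrix with off-diagonal entries $x_{ij}-\frac12$ has norm $O(\sqrt n)$. Hence the target matrix with entries $A_{ij}=r_{ij}-\lfloor M/2\rfloor$ has norm $O(n^{5/2})$, and Theorem 3 applies.

For the lower bound, let $\epsilon_{ij}$ be the sign of $x_{ij}-\frac12$. By Hoeffding's inequality and a union bound, the sum of these signs across any bipartition of $W$ is at most $n^{3/2}$ in absolute value. The same holds for their total sum.

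Consider an election realizing the order, and let $d\le\binom m2$ be the largest distance of a pair with negative sign. Each pair of alternatives defines a bipartition of $W$, so

$$\sum_{i<j}|\mathrm{sw}(i,j)-d|=\sum_{i<j}\epsilon_{ij}\big(\mathrm{sw}(i,j)-d\big)\le2\binom m2n^{3/2}.$$

The $M$ distances are distinct integers, so the left side is $\Omega(n^4)$. Therefore $m=\Omega(n^{5/4})$. ∎

For control, Theorem 3 means that alternatives with no chance of winning can make any symmetric bundling function full.

**Corollary 2.** *Consider a control instance with $m_0$ alternatives and a symmetric bundling function $\kappa$ on $n$ unregistered voters. One can append $O(m_0\sqrt n+n\log^2n)$ alternatives at the bottom of all preference orders so that $\kappa$ becomes a full-$d$ bundling function for some $d$. For every nonempty set of voters, the Plurality and Condorcet winners stay the same.*

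*Proof.* Apply Theorem 3 with $A_{ij}=[j\notin\kappa(i)]-\lfloor\mathrm{sw}(i,j)/2\rfloor$ and concatenate. The new distance lies in $\{D,D+1\}$ if $j\in\kappa(i)\setminus\{i\}$, and in $\{D+2,D+3\}$ if $j\notin\kappa(i)$. Take $d=D+1$. Registered voters rank the new alternatives last in any order. The winners are unchanged because everybody prefers every old alternative to every new one. ∎

### 3.4 One Radius

For a single radius, we can remove the logarithmic factors from Theorem 3. Each pair of voters will get a private pair of alternatives, which both rank consecutively. There are enough such pairs among $O(n)$ alternatives. However, the voters must then rank the alternatives very differently, and we have to cancel the resulting distances exactly. The next lemma provides an order for which this is cheap.

Let $\mathbb F_4=\{0,1,\omega,\omega^2\}$. For a function $K$ on a finite vector space $V$ of characteristic two, its *Fourier coefficients* are $\widehat K(\chi)=|V|^{-1}\sum_vK(v)\chi(v)$. Here $\chi$ ranges over the additive characters $V\to\{\pm1\}$.

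**Lemma 7.** *Let $k\ge1$, $V=\mathbb F_4^k$, and $q=4^k$. There is a linear order on $V$ with the following property. Let $S(v,v')$ be $1$, $0$, or $-1$ according to whether $v$ is above, equal to, or below $v'$. For $\mu\in\{1,\omega\}$, the Fourier coefficients of*

$$K_\mu(\delta)=\sum_{v,v'\in V}S(v,v')\,S(v+\delta,v'+\mu\delta)$$

*are multiples of $1/16$ and lie in $[0,64q]$.*

*Proof.* Define $\sigma$ on $\mathbb F_4$ by $\sigma(0)=-1$ and $\sigma(x)=1$ otherwise. Its Fourier coefficients are $\pm\frac12$. Moreover, $\sum_x\sigma(x)=2$ and $\sum_x\sigma(x)\sigma(x+e)=4[e=0]$. Extend it to $V$ by $\sigma(v)=\prod_t\sigma(v_t)$.

Fix any order $<$ on $\mathbb F_4$. Insert the elements of $V$ in decreasing lexicographic order, placing $v$ at the top if $\sigma(v)=1$ and at the bottom otherwise. Then

$$S(v,v')=\sum_{r=1}^k[v_t=v'_t\text{ for all }t<r]\,\big(\sigma(v)[v_r<v'_r]-\sigma(v')[v'_r<v_r]\big).\tag{2}$$

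Up to sign, each of these $2k$ terms is a product over the coordinates. At a coordinate $t\ne r$, with $(x,y)=(v_t,v'_t)$, its factor is $\sigma(x)[x=y]$, $\sigma(x)$, or $\sigma(y)$.

We first prove divisibility. Substituting (2) writes $K_\mu(\delta)$ as a signed sum of products of $k$ integers. In each product, at least $k-2$ factors have the form $\sum_{x,y}\psi(x,y)\psi'(x+e,y+\mu e)$, where $\psi$ and $\psi'$ are among the three functions above. If one of them contains $[x=y]$, this sum is $0$ or $4$. Otherwise it is $0$, $16$, or $(\sum_x\sigma(x))^2=4$. Hence $K_\mu(\delta)$ is an integer multiple of $q/16$, and its Fourier coefficients are multiples of $1/16$.

For their size, put $\phi_\eta(v)=S(v,\eta+\mu v)$ for $\eta\in V$. Then $K_\mu(\delta)=\sum_\eta\sum_v\phi_\eta(v)\phi_\eta(v+\delta)$, so $\widehat K_\mu(\chi)=q\sum_\eta\widehat\phi_\eta(\chi)^2$. It suffices to show that $|\widehat\phi_\eta(\chi)|\le8\cdot2^{-k}$.

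If $\mu=1$, only the first $r$ with $\eta_r\ne0$ contributes to (2). Each of its two terms has Fourier coefficients of absolute value at most $2^{-(k-1)}$. If $\mu=\omega$, the equation $v_t=\eta_t+\omega v_t$ determines $v_t$. Each term with index $r$ then has coefficients of absolute value at most $4^{-(r-1)}2^{-(k-r)}=2^{2-r-k}$. Summing over the terms gives the bound. ∎

**Theorem 5.** *Every symmetric bundling function on $n$ voters is, for some $d$, the full-$d$ bundling function of an election with $O(n)$ alternatives.*

*Proof.* By adding voters, we may assume that $W=\mathbb F_2^N$ and $n=2^N$. Let $\epsilon_{ij}=1$ if $i$ and $j$ are adjacent in the bundling graph, and $\epsilon_{ij}=-1$ otherwise. The *agreement* of two voters is the number of pairs they rank alike minus the number they rank differently. It equals $\binom m2-2\,\mathrm{sw}(i,j)$. We build a gadget for each $r\in\{0,\dots,N-1\}$ and $\theta\in\mathbb F_2$.

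*Types and classes.* Write a voter as $i=(u^0,u^1,\tau,y)$. Here $u^0$ and $u^1$ have $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$ bits, and the bit $\tau$ is her *type*. Two voters are *partners* if they agree in $u^0,u^1$ and differ in type. Each voter has $g_r=2^{N-r-1}$ partners, and any two voters are partners for exactly one $r$.

Let $2k$ be the least even number exceeding the length of $(u^1,y)$. Put $V=\mathbb F_4^k$ and $q_r=4^k=O(n2^{-r/2})$. Padding $(u^0,y)$ and $(u^1,y)$ with zeros defines $\mathbb F_2$-linear maps $\pi_0,\pi_1\colon W\to V$, whose images have index at most $8$. In the gadget $(r,\theta)$, the *class* of $i$ is $\gamma(i)=\pi_{\tau+\theta}(i)$.

*Cells.* Take alternatives $a_x$ and $b_x$ for $x\in V$. A voter of type $\tau$ and class $\gamma$ partitions them into *cells*

$$\{a_{v+\gamma},\;b_{\omega^\tau(v+\omega\gamma)}\},\qquad v\in V.$$

Thus $\{a_x,b_{x'}\}$ is one of her cells exactly when $x'=\omega^\tau(x+(1+\omega)\gamma)$. It follows that each such pair is a cell for exactly one class of each type. It also follows that voters of different types share exactly one cell.

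We say that two partners *use* the cell they share. A cell determines the classes of both partners. These determine $u^0$, $u^1$, and both strings $y$. So every cell is used by at most one pair of partners, and every voter uses $g_r$ cells.

*Preference orders.* The gadget concatenates eight copies of these alternatives. Fix pairwise orthogonal vectors $p_0,\dots,p_4\in\{\pm1\}^8$. In copy $l$, a voter $i$ of type $\tau$ votes as follows.

1. She ranks her cells by their indices $v$, following the order from Lemma 7 if $p_\tau(l)=1$ and its reverse otherwise.
2. In a cell that she does not use, she puts the $a$-alternative first exactly when $p_{2+\tau}(l)=1$.
3. In a cell that she uses with a partner $j$, she puts the $a$-alternative first exactly when $(\epsilon_{ij})^{\tau}p_4(l)=1$.

We compute the agreement of $i\ne j$ using orthogonality. For different types, it is $8\epsilon_{ij}$ if they are partners and $0$ otherwise. For equal types, put $\delta=\gamma(i)+\gamma(j)$. If $\delta=0$, they have $q_r-2g_r$ common cells that neither uses. If $\delta\ne0$, they have no common cells. Their agreement is therefore $8K(\delta)-16g_r[\delta=0]$, where

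$$K(\delta)=\tfrac12K_1(\delta)+\tfrac12K_1(\omega\delta)+K_\omega(\delta)+q_r[\delta=0].$$

The first three terms count the $aa$-, $bb$-, and $ab$-pairs that form a cell for neither voter. By Lemma 7, the Fourier coefficients of $K$ are multiples of $1/32$ of size $O(q_r)$.

*Correction.* Concatenate all gadgets, which takes $O(\sum_rq_r)=O(n)$ alternatives. Write $i\sim_{r,\theta}j$ if $i$ and $j$ agree in $\tau$ and in $\pi_\theta$. For either type, the two gadgets for $r$ use $\pi_0$ and $\pi_1$ once each. So the total agreement is

$$16\epsilon_{ij}+F(i+j)-16\sum_{r,\theta}g_r[i\sim_{r,\theta}j],\qquad F(x)=8\sum_{r,\theta}[\tau(x)=0]\,K(\pi_\theta(x)),$$

where $\tau$, $\pi_\theta$, and $K$ depend on $r$. At most eight characters of $V$ pull back under $\pi_\theta$ to the same character of $W$, and $[\tau=0]=(1+(-1)^\tau)/2$. Hence the Fourier coefficients of $F$ are multiples of $1/8$ of size $O(\sum_rq_r)=O(n)$. Let $B=O(n)$ be an integer exceeding all of them.

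Concatenating eight copies of this election gives the distances

$$\text{const}-64\epsilon_{ij}-4F(i+j)+64\sum_{r,\theta}g_r[i\sim_{r,\theta}j].$$

We cancel the last two terms with a cut system. First, take each character $\chi$ of $W$ as a cut of weight $8(B-\widehat F(\chi))$. Since $\sum_\chi\chi(i+j)=0$ for $i\ne j$, these cuts add $\text{const}+4F(i+j)$. Second, separate each equivalence class of each $\sim_{r,\theta}$ from its complement by a cut of weight $32g_r$. These cuts add $64\sum_{r,\theta}g_r[i\not\sim_{r,\theta}j]$.

The system has $O(n)$ cuts of total weight $O(n^2)$, so Lemma 6 implements it with $O(n)$ further alternatives. The final distances are $D-64\epsilon_{ij}$. The integer $D$ does not depend on the graph, so $D\ge64$, and we take $d=D$. ∎

## 4 Single-Peaked and Single-Crossing Elections

We begin with single-peaked elections. They also realize every chain, but heavy cuts become more expensive.

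**Theorem 6.** *For every $n\times n$ target matrix $A$, there are an integer $D\ge0$ and a single-peaked election with $O(\sqrt{n\|A\|}+n\log^2n)$ alternatives such that $\mathrm{sw}(i,j)=D+2A_{ij}$ for all $i\ne j$. Consequently, $f_{\rm sp}(n,s)=O(n\sqrt s+n\log^2n)$.*

*Proof.* Take the cuts $z_1,\dots,z_N$ from Theorem 2. Each weight $w_k$ is a power of two. So we can choose sets $L_k,R_k$ of $O(\sqrt{w_k})$ alternatives with $|L_k||R_k|=w_k$. Use the axis $L_N,\dots,L_1,p,R_1,\dots,R_N$, where $p$ is one further alternative.

Voter $i$ ranks $p$ first, then $L_1\cup R_1$, then $L_2\cup R_2$, and so on. She puts $L_k$ above $R_k$ if $z_k(i)=1$ and below it otherwise. She orders each set by closeness to $p$. The election is single-peaked, and its swap distances are those of the cut system.

The number of alternatives is $O(\sum_k\sqrt{w_k})=O(n\log^2n+n2^{t/2})$. The bound for chains follows as in Theorem 3. ∎

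The extra factor $\sqrt n$ is unavoidable. Two groups of single-peaked voters whose top intervals are far apart must disagree on quadratically many pairs, and nearly equidistant voters leave little room for this.

**Theorem 7.** *Every single-peaked election that realizes the rigid chain of length $s$ has $\Omega(n\sqrt s)$ alternatives. Hence $f_{\rm sp}(n,s)=\Omega(n\sqrt s)$.*

*Proof.* Take $d$ from Lemma 1. Let $X'$ consist of the voters $i\in X$ with

$$\sum_{j\in X\setminus\{i\}}(\mathrm{sw}(i,j)-d)\le4d.$$

Over all of $X$, these nonnegative sums add up to at most $2hd$. So $q=|X'|\ge h/2$.

For disjoint sets $P,Q\subseteq X'$ of size $k$, the left side of (1) is at most $k^2d+4kd-k(k-1)d=5kd$. Call a pair of alternatives *divisive* if all of $P$ rank it one way and all of $Q$ the other way. Such a pair contributes $k^2$ to the right side of (1). Hence there are at most $5d/k$ divisive pairs.

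Number the alternatives along the axis. Let $\lambda_i(t)$ be the left end of the interval formed by the top $t$ alternatives of voter $i$. For $a<b$ and $\lambda=\lambda_i(t)$, single-peakedness implies the following.

- (i) If $a<\lambda$ and $b<\lambda+t$, then $i$ prefers $b$ to $a$.
- (ii) If $a\ge\lambda$ and $b\ge\lambda+t$, then $i$ prefers $a$ to $b$.

In particular, $i$ prefers $a+t$ to $a$ exactly when $a<\lambda_i(t)$. Therefore

$$\mathrm{sw}(i,j)=\sum_{t=1}^{m-1}|\lambda_i(t)-\lambda_j(t)|.\tag{3}$$

Fix $t$ and sort $X'$ by $\lambda_i(t)$. For $k\le q/2$, let $Q$ be the first $k$ voters and $P$ the last $k$. Let $\alpha$ be the largest value in $Q$, and let $\alpha+\gamma_k$ be the smallest value in $P$. By (i) and (ii), the pair $\{\alpha+u,\alpha+t+v\}$ is divisive whenever $0\le u\le v<\gamma_k$. Thus $\gamma_k^2/2\le5d/k$, and

$$\sum_{\{i,j\}\subseteq X'}|\lambda_i(t)-\lambda_j(t)|=\sum_{k\le q/2}(q+1-2k)\gamma_k\le q\sum_{k\le q/2}\sqrt{10d/k}\le q\sqrt{20dq}.$$

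All distances within $X'$ exceed $d$. Summing over $t$ and using (3), we get $\binom q2d\le mq\sqrt{20dq}$. Hence $m=\Omega(\sqrt{qd})=\Omega(n\sqrt s)$. ∎

Taking $s=\binom n2$ in these two theorems settles the worst case for linear orders.

**Corollary 3.** *Every linear order on the pairs of $n$ voters is realized by a single-peaked election with $O(n^2)$ alternatives, and for some orders every single-peaked realization has $\Omega(n^2)$.*

Single-crossing elections behave differently. Swap distances add along the voter order, so the voters act as points on a line. This is the structure behind the polynomial-time control algorithms in [5]. Among three neighbors of a voter, two lie on the same side of her and are therefore adjacent.

**Observation 1.** *No single-crossing election, with any number of alternatives, has the star with three leaves as a full-$d$ bundling graph.*

## 5 Conclusion

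Several questions remain open. First, for one radius we leave a gap between $n/\log n$ and $n$. By Lemma 1, a sublinear upper bound would require superlinearly many nearly equidistant preference orders. In $\ell_1^m$, equidistant sets have size $O(m\log m)$ [2], and superlinear ones were found only recently [6]. So the counting bound may well be the right answer.

Second, we do not know whether the term $n\log^2n$ in Theorem 6 can be reduced to $O(n)$. For almost all linear orders, Theorem 6 and the proof of Theorem 4 give single-peaked elections with $O(n^{7/4})$ alternatives, and a matching lower bound is missing.

Finally, our lower bounds use large bundles. It would be interesting to determine the number of alternatives in terms of the maximum bundle size, and the complexity of computing this number for a given bundling function.

## References

[1] V. H. Almendra-Hernández and L. Martínez-Sandoval. On prescribing total orders and preorders to pairwise distances of points in Euclidean space. *Computational Geometry* 107, 2022.

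[2] N. Alon and P. Pudlák. Equilateral sets in $\ell_p^n$. *Geometric and Functional Analysis* 13:467–482, 2003.

[3] Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B* 95, 2005. arXiv:math/0401293.

[4] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 47, 1993.

[5] L. Bulteau, J. Chen, P. Faliszewski, R. Niedermeier, and N. Talmon. Combinatorial voter control in elections. *Theoretical Computer Science* 589:99–120, 2015. arXiv:1406.6859.

[6] L. R. Chalmers and A. S. Ziegler. Kusner's conjecture is false for $p=1$: Equilateral sets beyond every linear bound. arXiv:2612.20038, 2026.

[7] R. David, Karthik C. S., and B. Laekhanukit. On the complexity of closest pair via polar-pair of point-sets. arXiv:1608.03245.

[8] B. Debord. Caractérisation des matrices des préférences nettes et méthodes d'agrégation associées. *Mathématiques et Sciences Humaines* 97, 1987.

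[9] N. Eaton and V. Rödl. Graphs of small dimensions. *Combinatorica* 16, 1996.

[10] P. Erdős and L. Moser. On the representation of directed graphs as unions of orderings. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 9, 1964.

[11] P. Faliszewski, A. Karpov, and S. Obraztsova. The complexity of election problems with group-separable preferences. *Autonomous Agents and Multi-Agent Systems* 36, 2022.

[12] L. Kellerhals, V. Korenwein, P. Zschoche, R. Bredereck, and J. Chen. On the computational complexity of variants of combinatorial voter control in elections. arXiv:1701.05108, 2017.

[13] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* 31, 1979.

[14] H. Maehara. Space graphs and sphericity. *Discrete Applied Mathematics* 7:55–64, 1984.

[15] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.

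[16] R. Stearns. The voting problem. *American Mathematical Monthly* 66, 1959.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
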